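# Which Concepts Benefit from Active Over-Labeling? A Trichotomy for Semialgebraic Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In active over-labeling, a learner buys fine-grained labels in order to learn a coarse concept. This can cut the number of purchases exponentially for unions of intervals or boxes. We determine how far the phenomenon extends when the label hierarchy may be designed freely. For every semialgebraic concept class, the label complexity under the best finite hierarchy, over all distributions with a density, is $O(1)$, $\Theta(\log(1/\epsilon))$ or $\Theta(1/\epsilon)$. The three cases occur when a single facet of the decision boundary has zero, one, or at least two degrees of freedom. Logarithmically many labels suffice exactly when all boundaries are axis-parallel in one fixed feature space. For every other class, no hierarchy improves on passive learning by more than a constant factor, however large it is and however it depends on the target. The main tool is a Ramsey theorem for colorings of point-halfplane pairs.

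## 1 Introduction

An annotator can often say more about an instance than the learner needs to predict. A document may be filed under a narrow topic although only the broad one matters, and a rejected part may be tagged with the reason for its rejection. Mo, Scott and Downey [1] proposed buying such labels actively, and called this *active over-labeling*. They considered a union of $k$ intervals on a pool of $m$ points, with one free example from each interval. Coarse labels then require $\Omega(m)$ purchases, while $O(k\log m)$ fine labels suffice.

This raises a design question. Given a concept class, can its labels be subdivided so that active learning becomes exponentially cheaper? Earlier work evaluates particular subdivisions. Some succeed, for boxes [2, 3] and univariate polynomials [4]. Signs of derivatives fail for bivariate quadratics [4], but the failure of one hierarchy leaves open the success of another.

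We answer the question for all semialgebraic classes. These include decision trees, polytopes, polynomial classifiers and ReLU networks of any fixed size. The answer depends on one integer, the *facet dimension*, which counts the degrees of freedom of a single piece of the decision boundary. A union of many boxes has many parameters, but each face can only slide, so its facet dimension is one. The boundary of a halfplane can both slide and turn, so its facet dimension is two. We show that every class of facet dimension one has a hierarchy with logarithmic label complexity, and that no class of larger facet dimension does.

Section 2 defines the model and states the theorem. Section 3 proves the lower bounds, and Section 4 gives the hierarchy and learner that match them. Section 5 treats label costs, high dimension and bounded densities. Sections 6 and 7 cover related work and open problems.

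## 2 Problem Definition

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. A class $\mathcal C=\{c_p:p\in P\}$ of subsets of $\mathbb R^d$ is semialgebraic if $P\subseteq\mathbb R^n$ and $\{(p,x):x\in c_p\}$ are. Such a class has finite VC dimension $V$ [5]. It can therefore be learned passively from $O(V/\epsilon)$ coarse labels [6].

A *hierarchy* is a map $\lambda:P\times\mathbb R^d\to[K]$, for some finite $K$, together with a set of positive labels. We require that $\lambda(p,x)$ be positive exactly when $x\in c_p$, and that each $\lambda(p,\cdot)$ be measurable. The dependence on $p$ is unrestricted. The $K$ labels are the leaves of a labeling tree, in which both coarse classes may be subdivided. A leaf determines its ancestors, so our lower bounds also apply to learners that mix levels of the tree.

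A learner draws as many unlabeled instances as it wishes from an unknown distribution and adaptively buys fine labels for some of them. It succeeds if its hypothesis has error at most $\epsilon$ on the coarse concept. Let $\Lambda_\lambda(\epsilon)$ be the least purchase budget that gives success with probability $2/3$, for every $p$ and every distribution with a Lebesgue density. Put
$$\Lambda^*(\epsilon)=\min_\lambda\Lambda_\lambda(\epsilon).$$
In this minimum, both $\lambda$ and $K$ may depend on $\epsilon$.

The *decision boundary* of $c$ is
$$\partial c=\overline{\operatorname{int}c}\ \cap\ \overline{\operatorname{int}(\mathbb R^d\setminus c)}.$$
A *facet* of $c$ is an irreducible real polynomial $h$, with unit coefficient vector, such that $\partial c\cap\{h=0\}$ has dimension $d-1$. Let $\mathcal F$ be the set of all facets of all concepts in $\mathcal C$. It is semialgebraic by Lemma 2 below. The *facet dimension* is $\varphi=\dim\mathcal F$, with $\varphi=0$ if $\mathcal F$ is empty.

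Finally, $\mathcal C$ is a *grid class* if there are a semialgebraic feature map $F=(f_1,\dots,f_D):\mathbb R^d\to\mathbb R^D$ and an integer $k$ with the following property. Each $p$ has thresholds $t_1,\dots,t_k$ such that $c_p$ is almost everywhere constant on each connected component of each *cell*. The cells are the level sets of
$$\sigma_p(x)=\big(\operatorname{sign}(f_j(x)-t_i)\big)_{j\le D,\ i\le k}.$$
Thus each cell is the preimage of an axis-parallel box.

**Theorem 1.** *Let $\mathcal C$ be a semialgebraic class of facet dimension $\varphi$.*

1. *If $\varphi=0$, then $\Lambda^*(\epsilon)=O(1)$, using coarse labels alone.*
2. *If $\varphi=1$, then $\log_2(1/\epsilon)-4\le\Lambda^*(\epsilon)=O(\log(1/\epsilon))$. One semialgebraic hierarchy attains the upper bound for all $\epsilon$.*
3. *If $\varphi\ge2$, then $1/(6\epsilon)-2\le\Lambda^*(\epsilon)=O(V/\epsilon)$. The lower bound holds even if the learner receives one free, adversarially chosen example of every fine class of positive probability.*

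*Moreover, $\varphi\le1$ if and only if $\mathcal C$ is a grid class.*

The upper-bound constants in cases 1 and 2 depend on $\mathcal C$. Bounded unions of axis-parallel boxes, of $\ell_1$ balls, or of annuli about a fixed center have $\varphi=1$. Every class on the line has $\varphi\le1$. For $d\ge2$, unit Euclidean balls have $\varphi\ge2$. So does every class containing the halfspaces, such as oblique trees, polynomial classifiers and ReLU networks.

### 2.1 Intuition

The usual obstacle to active learning is a *star*: points $x_1,\dots,x_m$ and targets $c_1,\dots,c_m$, where $c_i$ differs from a common labeling only at $x_i$. Finding $i$ takes a linear search. A hierarchy can help by labeling the points before $x_i$ differently from those after it, which permits binary search. For an interval, the labels "left" and "right" do this.

Ramsey's theorem gives, for any hierarchy, a star with one "before" label and one "after" label. A lower bound needs a star on which these two labels are *equal*. We must find one without any regularity of $\lambda$, which might, for instance, spell out digits of $p$ at different locations. We first do this for halfplanes. We then show that any facet with two degrees of freedom can imitate any finite set of halfplanes.

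## 3 Theoretical Results

### 3.1 Facets

We use the following standard facts about semialgebraic sets [7].

* **(F1)** They are closed under first-order definitions and under conditions on the dimension of a fiber. A family of nonempty sets has a semialgebraic choice function.
* **(F2)** Each is a finite union of points and smooth, semialgebraically embedded open cubes. Dimension is additive along fibers of constant dimension. A nonempty $S$ has $\dim(\overline S\setminus S)<\dim S$, and its topological boundary has less than full dimension.
* **(F3)** The members of a semialgebraic family have boundedly many connected components.
* **(F4)** Deleting a closed set of dimension at most $d-2$ does not disconnect a connected open subset of $\mathbb R^d$.
* **(F5)** Coprime polynomials on $\mathbb R^d$ have a common zero set of dimension at most $d-2$. Hence an irreducible $h$ divides every polynomial that vanishes on a $(d-1)$-dimensional subset of $\{h=0\}$.

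**Lemma 2.** *The concepts of $\mathcal C$ have boundedly many facets, of bounded degree, and $\mathcal F$ is semialgebraic. Each $c_p$ is almost everywhere constant on each connected component of the set where none of its facets vanishes.*

*Proof:* Membership in $c_p$ is decided by the signs of finitely many fixed polynomials $g(p,x)$. Fix $p$ and discard those that vanish identically in $x$. Away from the zeros of the others, $c_p$ is locally constant. So the zero sets of their irreducible factors cover $\partial c_p$. By (F5), every facet is a scalar multiple of one of these factors. This gives the bounds, and then $\mathcal F$ is semialgebraic by (F1).

The factors that do not give facets meet $\partial c_p$ in dimension at most $d-2$. If $O$ is a component as in the statement, then $O\setminus\partial c_p$ is therefore connected, by (F4). The two closed sets defining $\partial c_p$ cover it and are disjoint on it, so it lies in one of them. Up to null sets, these two sets are $c_p$ and its complement. □

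### 3.2 Colorings of Points and Halfplanes

For a line $\ell=(a,b)$ and a point $x=(u,v)$, write
$$e(\ell,x)=v-au-b.$$
Let $G_N=\{0,1/N,\dots,(N-1)/N\}^2$.

**Theorem 3.** *For all $K,m$ there is an $N$ with the following property. For every $\chi:G_N\times G_N\to[K]$, there are lines $\ell_1,\dots,\ell_m\in G_N$, points $x_1,\dots,x_m,x_*\in G_N$, and colors $\kappa,\kappa'$ such that*

* *$e(\ell_i,x_j)>0$ and $\chi(\ell_i,x_j)=\kappa$ whenever $i\ne j$;*
* *$e(\ell_i,x_i)<0$ and $\chi(\ell_i,x_i)=\chi(\ell_i,x_*)=\kappa'$ for all $i$.*

The point $x_*$ is used only to handle the free examples in Theorem 1. We choose the pairs $(\ell_i,x_i)$ one at a time, while keeping many incidences among the remaining candidates. For Borel sets $L,A\subseteq[0,1)^2$, define
$$I_t(L,A)=\iiint 1_L(a,b)\,1_A(u,au+b+t)\,da\,db\,du\ \le 1.$$

**Lemma 4.** $|I_t(L,A)-I_0(L,A)|\le4\sqrt{|t|}$.

*Proof:* Let $\hat L(a,\theta)$ and $\hat A(u,\theta)$ be the Fourier transforms of the indicators in their second variables. Plancherel's identity in $b$ gives
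$$I_t=\int \exp(2\pi i\theta t)\iint\overline{\hat L(a,\theta)}\,\hat A(u,\theta)\exp(2\pi i\theta au)\,du\,da\,d\theta .$$
The integral converges absolutely by Cauchy–Schwarz. The operator $g\mapsto\int g(u)\exp(2\pi i\theta au)\,du$ has norm $|\theta|^{-1/2}$ on $L^2(\mathbb R)$. Also
$$|\exp(2\pi i\theta t)-1|\le\min(2,2\pi|\theta t|)\le\sqrt{4\pi|\theta t|}.$$
Therefore
$$|I_t-I_0|\le\sqrt{4\pi|t|}\int\|\hat L(\cdot,\theta)\|_2\,\|\hat A(\cdot,\theta)\|_2\,d\theta\le\sqrt{4\pi|t|\,|L|\,|A|}\le 4\sqrt{|t|}.\qquad\square$$

**Lemma 5.** *For all $K$ and $\delta\in(0,1]$ there are $\tau,\delta'>0$ with the following property. Let $\chi$ be a Borel $K$-coloring of $[0,1)^2\times[0,1)^2$, and suppose $I_0(L,A)\ge\delta$. Then there are $\ell_1\in L$, $x_1\in A$ and a color $\kappa$, with $e(\ell_1,x_1)\le-\tau$, such that the sets*
$$\begin{aligned}
L'&=\{\ell\in L:\ e(\ell,x_1)\ge\tau,\ \chi(\ell,x_1)=\kappa\},\\
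A'&=\{x\in A:\ e(\ell_1,x)\ge\tau,\ \chi(\ell_1,x)=\kappa\},\\
L''&=\{\ell\in L:\ \chi(\ell,x_1)=\chi(\ell_1,x_1)\}
\end{aligned}$$
*satisfy $I_0(L',A')\ge\delta'$ and $I_0(L'',A)\ge\delta'$.*

*Proof:* Set
$$\eta=1/\lceil100K/\delta\rceil,\qquad \tau=\eta^6/144,\qquad \gamma=\eta^5\tau^2/2.$$
Delete from $L$ every line with $\int1_A(u,au+b)\,du<\delta/2$. Afterwards $I_0(L,A)\ge\delta/2$, and
$$I_0(L_0,A)\ge\delta|L_0|/2\quad\text{for every Borel }L_0\subseteq L.\tag{3.1}$$

*A popular color.* Call $(\ell,x)\in L\times A$ an *edge* if $\tau\le e(\ell,x)\le2\tau$. The *mass* of a set of edges is its four-dimensional measure divided by $\tau$. The mass of the edges in $L_0\times A_0$ is the average of $I_t(L_0,A_0)$ over $t\in[\tau,2\tau]$. By Lemma 4,
$$|\operatorname{mass}(L_0\times A_0)-I_0(L_0,A_0)|\le6\sqrt\tau=\eta^3/2.\tag{3.2}$$
The total mass is thus at least $\delta/4$. Choose a color $\kappa$ whose edges have mass at least $\delta/(4K)\ge25\eta$.

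*Good edges.* Let $R_x(\alpha)$ be $1/\tau$ times the area of the lines with $a\ge\alpha$ that form a $\kappa$-edge with $x$. Define $R_\ell(\beta)$ in the same way, from the points with $u\ge\beta$. Both functions are nonincreasing and 1-Lipschitz. A $\kappa$-edge $((a,b),(u,v))$ is *good* if
$$R_x(a+2\eta)\ge\eta\quad\text{and}\quad R_\ell(u+2\eta)\ge\eta.$$
If the first condition fails, then $R_x(a)<3\eta$. For fixed $x$, the lines forming such edges have area at most $3\eta\tau$, by the definition of $R_x$. So the failures have mass at most $3\eta$. The same holds for the second condition, and the good edges have mass at least $19\eta$.

Partition the range of $(a,u)$ into $\eta^{-2}$ squares. One of them, $[\alpha,\alpha+\eta)\times[\beta,\beta+\eta)$, carries good edges of mass at least $\eta^3$. These edges lie in $L_0\times A_0$, where
$$\begin{aligned}
L_0&=\{\ell\in L:\ a\in[\alpha,\alpha+\eta),\ R_\ell(\beta+2\eta)\ge\eta\},\\
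A_0&=\{x\in A:\ u\in[\beta,\beta+\eta),\ R_x(\alpha+2\eta)\ge\eta\}.
\end{aligned}$$
By (3.2), $I_0(L_0,A_0)\ge\eta^3/2$.

*Choosing the pair.* Take $(\ell,x)\in L_0\times A_0$ with $e(\ell,x)=0$. The lines $\ell_1$ with $a_1\ge\alpha+2\eta$ that form a $\kappa$-edge with $x$ have area at least $\eta\tau$. So do the points $x_1$ with $u_1\ge\beta+2\eta$ that form a $\kappa$-edge with $\ell$. Every such choice satisfies
$$e(\ell_1,x_1)=e(\ell_1,x)+e(\ell,x_1)-e(\ell,x)-(a_1-a)(u_1-u)\le4\tau-\eta^2\le-\tau.$$
It also has $\ell\in L'$ and $x\in A'$. By Fubini's theorem,
$$\iint_{(\ell_1,x_1)\in L\times A,\ e(\ell_1,x_1)\le-\tau}I_0(L',A')\,d\ell_1\,dx_1\ \ge\ \frac{\eta^3}{2}(\eta\tau)^2=\gamma.$$
Hence the pairs in this domain with $I_0(L',A')\ge\gamma/2$ have measure at least $\gamma/2$.

For each $x_1$, the color classes of $\chi(\cdot,x_1)$ in $L$ of area below $\gamma/(4K)$ have total area at most $\gamma/4$. So one of these pairs also has $|L''|\ge\gamma/(4K)$. By (3.1), we may take $\delta'=\delta\gamma/(8K)$. □

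*Proof of Theorem 3:* Extend $\chi$ to $[0,1)^2\times[0,1)^2$ by rounding coordinates down to the grid. Start with $L=A=[0,1)^2$, for which $I_0=3/4$.

We maintain a list of triples and a set of *seeded* colors, both initially empty. A seeded color $\kappa'$ comes with a point $x_*$ such that $\chi(\ell,x_*)=\kappa'$ for every $\ell$ in the current $L$. Apply Lemma 5 repeatedly, as follows.

* If $\chi(\ell_1,x_1)$ is seeded, append $(\ell_1,x_1,\kappa)$ to the list and continue with $(L',A')$.
* Otherwise, seed that color with $x_1$, empty the list, and continue with $(L'',A)$.

Seeds remain valid because $L$ only shrinks. The list is emptied at most $K$ times, so it reaches length $K^2m$ within $(K+1)K^2m$ steps. All values of $\tau$ used are therefore at least some $\tau_0>0$ depending only on $K$ and $m$.

For entries $i<j$ of the list, both $(\ell_i,x_j)$ and $(\ell_j,x_i)$ have $e\ge\tau_0$ and the color $\kappa$ of entry $i$. Select $m$ entries that agree in $\kappa$ and in $\chi(\ell_i,x_i)$, and let $x_*$ be the seed of the latter color. Rounding preserves colors and changes $e$ by at most $4/N$. So any $N>4/\tau_0$ works. □

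### 3.3 Embedding Halfplanes

**Lemma 6.** *Let $r\in\{1,2\}$ with $r\le\varphi$. There are an open $U\subseteq\mathbb R^r$, a map $p:U\to P$, a smooth function $H$ on $U\times\mathbb R^d$, and a neighborhood $O$ of a zero $(s^*,x^*)$ of $H$, such that:*

*(a) On $O$ we have $\nabla_xH\ne0$. There, $H>0$ implies $x\in c_{p(s)}$, and $H<0$ implies $x\notin c_{p(s)}$.*

*(b) The functions $\psi_i=-\partial_{s_i}H(s^*,\cdot)$, $i\le r$, are linearly independent on every nonempty relatively open subset of*
$$M=\{x:(s^*,x)\in O,\ H(s^*,x)=0\}.$$

*(c) Given a semialgebraic hierarchy $\lambda$, we can also make $\lambda(p(s),x)$ constant on each of $O\cap\{H>0\}$ and $O\cap\{H<0\}$, and constant near $(s^*,x^\circ)$ for some $x^\circ\ne x^*$.*

*Proof:* By (F2), there is a smooth semialgebraic embedding $s\mapsto h_s$ of an open cube $U\subseteq\mathbb R^r$ into the facets of some one degree. By (F1), choose $p(s)$ semialgebraically so that $h_s$ is a facet of $c_{p(s)}$. Put $H(s,x)=h_s(x)$ and $Y=\{H=0\}$. The set
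$$Z=\{(s,x)\in Y:\ x\in\partial c_{p(s)}\}$$
has dimension $r+d-1$.

Let $B$ be the topological boundary of $\{(s,x):x\in c_{p(s)}\}$ in $U\times\mathbb R^d$. For (c), add to $B$ the boundaries of the level sets of $\lambda(p(s),x)$. Then $\dim B\le r+d-1$. Each of the following subsets of $Z$ has smaller dimension than $Z$:

* the points with $\nabla_xH=0$, by (F5), since $h_s$ cannot divide a nonzero partial derivative of itself;
* the points in the closure of $B\setminus Y$, by (F2);
* the points for which the fiber of $B$ over $s$ is all of $\mathbb R^d$, since such $s$ form a set of dimension below $r$.

Choose $(s^*,x^*)\in Z$ outside these sets. It has a neighborhood $O$ on which $\nabla_xH\ne0$, in which $B$ lies within $Y$, and in which the two sides of $Y$ are connected. Membership in $c_{p(s)}$ is constant on each side. The two constants differ because $x^*\in\partial c_{p(s^*)}$. Negating $H$ if necessary gives (a). The same choice gives (c), with any $x^\circ\neq x^*$ such that $(s^*,x^\circ)\notin B$.

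For (b), suppose the polynomial $g=\sum\alpha_i\psi_i$ vanishes on a nonempty open part of $M$. By (F5), $h_{s^*}$ divides $g$. Since $\deg g\le\deg h_{s^*}$, it is a scalar multiple of $h_{s^*}$. Differentiating $\|h_s\|^2=1$ shows that $g$ is also orthogonal to $h_{s^*}$. Thus $g=0$. As $s\mapsto h_s$ is an immersion, $\alpha=0$. □

**Proposition 7.** *Let $G\subseteq[0,1]^2$ be finite. Suppose that $\varphi\ge2$, or that $\varphi\ge1$ and $G\subseteq\{0\}\times[0,1]$. For every hierarchy $\lambda$, there are parameters $p_\ell$ and positive-measure sets $X_x$, for $\ell,x\in G$, such that:*

* *$\lambda(p_\ell,\cdot)$ has a constant value $\chi(\ell,x)$ on $X_x$;*
* *$X_x$ lies inside $c_{p_\ell}$ if $e(\ell,x)>0$, and outside it if $e(\ell,x)<0$.*

*Proof:* First let $\varphi\ge2$, and apply Lemma 6 with $r=2$. By (b), after possibly negating $s_2$, there is a connected open part of $M$ on which $\psi_2>0$. There $\psi_1/\psi_2$ is continuous and nonconstant, so its range contains an interval. A linear change of the coordinates $s$ makes that interval contain $[0,1]$.

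For $x=(u,v)$, choose $y$ in this part of $M$ with $\psi_1(y)=u\psi_2(y)$. Choose a vector $\nu$ with $\nabla_xH(s^*,y)\cdot\nu=\psi_2(y)$. Taylor expansion gives
$$H(s^*+\delta\ell,\ y+\delta v\nu)=\delta\,\psi_2(y)\,e(\ell,x)+O(\delta^2).$$
In the second case, use $r=1$ and any $y\in M$ with $\psi_1(y)>0$, negating $s$ if necessary. The same expansion holds with $b$ in place of $\ell$ and $\psi_1$ in place of $\psi_2$.

Fix a small $\delta>0$, and let $p_\ell$ be the parameter at the displaced value of $s$. Since $G$ is finite, a small ball around $y+\delta v\nu$ has the second property for all $\ell$. The vector $(\lambda(p_\ell,\cdot))_{\ell\in G}$ takes finitely many values on this ball. Let $X_x$ be one of its level sets of positive measure. □

### 3.4 Label Complexity

**Lemma 8.** *Let $p_1,\dots,p_m$ be targets, and let a distribution be carried by disjoint sets $X_0,\dots,X_m$, with mass $2\epsilon$ on each $X_j$, $j\ge1$. Suppose there is a reference labeling such that $p_i$ gives the reference fine labels on $X_j$ for all $j\ne i$, and the opposite coarse labels on $X_i$. Then a successful learner needs at least $2m/3-1$ purchases.*

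*Proof:* Fix the pool and the learner's coins, and run it on the reference labeling with budget $q$. It queries at most $q$ of the sets $X_i$. For every other $i$, the run with target $p_i$ is identical. Any two targets are at distance $4\epsilon$, so the output is accurate for at most one of them. The learner thus succeeds for at most $q+1$ targets. Averaging gives $q+1\ge2m/3$. □

*Proof of the lower bounds in Theorem 1:* Fix any hierarchy.

Suppose $\varphi\ge2$, and let $m=\lfloor1/(4\epsilon)\rfloor$. We may assume $m\ge2$. Take $N$ from Theorem 3 for $K$ and $m+1$, and apply that theorem to the coloring that Proposition 7 gives on $G_N$. Use the first $m$ lines as targets. Put mass $2\epsilon$ uniformly on each of $X_{x_1},\dots,X_{x_m}$, and spread the rest uniformly over $X_0=X_{x_{m+1}}\cup X_{x_*}$. These sets are disjoint because their label vectors differ. Lemma 8 gives $q\ge1/(6\epsilon)-2$.

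Only the fine classes $\kappa$ and $\kappa'$ have positive probability. Fixed points of $X_{x_{m+1}}$ and $X_{x_*}$ are examples of them under every target. Supplying these for free does not affect the argument.

Now suppose $\varphi\ge1$ and $\epsilon\le1/3$, and let $m=\lfloor1/(3\epsilon)\rfloor$. Apply Proposition 7 to $\ell_i=x_i=(0,i/N)$ for $i\le N$. Color each pair $i<j$ by $(\chi(\ell_i,x_j),\chi(\ell_j,x_i))$. For large $N$, Ramsey's theorem gives $2m$ indices on which this color is constant. Use those in odd positions as targets, and put mass $1/m$ on $X_{x_j}$ for those in even positions.

Only two answers now occur, and any two targets are at distance at least $3\epsilon$. For a fixed pool and fixed coins there are at most $2^q$ outputs, each accurate for at most one target. Hence $2^q\ge2m/3\ge1/(9\epsilon)$. □

## 4 Approach

We now construct the hierarchy. When the facets form a one-parameter family, the features of $x$ are the times at which that family sweeps past $x$.

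**Proposition 9.** *If $\varphi\le1$, then $\mathcal C$ is a grid class, with thresholds semialgebraic in $p$.*

*Proof:* If $\mathcal F$ is empty, this is immediate from Lemma 2. Otherwise $\mathcal F$ is a finite union of points and arcs, so there is a semialgebraic surjection $t\mapsto h_t$ from $\mathbb R$ onto $\mathcal F$.

By (F3), the function $t\mapsto\operatorname{sign}h_t(x)$ has boundedly many discontinuities, uniformly in $x$. Let $f_1(x),\dots,f_{D-1}(x)$ list them in order, padded with zeros. Let $f_D(x)\in\{1,\dots,T\}$ encode their number and the signs at them and on the complementary intervals. These features are semialgebraic by (F1). For every $t$, the sign of $h_t(x)$ is determined by $f_D(x)$ and the signs of $f_j(x)-t$.

Give $p$ the thresholds $1,\dots,T$, together with one value of $t$ for each facet of $c_p$, chosen semialgebraically. Pad the list to a fixed length $k$. Every facet of $c_p$ then has constant sign on every cell. If one of these signs is zero, the cell is null. Otherwise Lemma 2 shows that $c_p$ is almost everywhere constant on each component of the cell. □

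For a grid class, use the hierarchy
$$\lambda(p,x)=\big(1[x\in c_p],\ \sigma_p(x)\big).$$
Binary search finds the cell of each pool point. It does not find the exact thresholds, so the learner does not know the components of the cells. Algorithm 1 uses smaller sets that it does know.

**Algorithm 1.** Learning a grid class.

1. Draw a pool $S$ of $O(V/\epsilon)$ unlabeled instances.
2. For each $j\le D$ and $i\le k$, sort $S$ by $f_j$ and find all signs of $f_j(x)-t_i$ by binary search.
3. For each sign vector $\sigma$ that occurs, let $S_\sigma$ be its pool points. Let $Q_\sigma$ be the smallest closed box containing $F(S_\sigma)$.
4. For each connected component of $F^{-1}(Q_\sigma)$ that meets $S_\sigma$, buy the label of one such point. Copy its coarse label to the others in that component.
5. Run the passive learner of [6] on the labeled pool.

**Proposition 10.** *Algorithm 1 succeeds with $Dk\log_2(1/\epsilon)+O(1)$ purchases.*

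*Proof:* The sign of $f_j(x)-t_i$ is monotone in $f_j(x)$, and vanishes for at most one value of it. So step 2 costs at most $Dk\lceil\log_2(|S|+1)\rceil$ purchases. By (F3), the preimage of a box under $F$ has at most $C_0$ components, for a constant $C_0$. So step 4 costs at most $3^{Dk}C_0$.

The cell with signs $\sigma$ is the preimage of a product of intervals containing $F(S_\sigma)$. It therefore contains $F^{-1}(Q_\sigma)$, and each component used in step 4 lies within one component of the cell. Off a null set determined by $p$, the concept is constant on each component of each cell. The pool avoids that null set almost surely, so all copied labels are correct. □

*Completion of the proof of Theorem 1:* Propositions 9 and 10 give the upper bound in case 2, and passive learning gives it in case 3. In case 1, $\mathcal F$ is finite, so the complement of all its zero sets has finitely many components. By Lemma 2, one coarse label per component labels the pool almost surely.

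Finally, $\varphi\le1$ implies that $\mathcal C$ is a grid class, by Proposition 9. Conversely, a grid class has logarithmic label complexity by Proposition 10, which excludes $\varphi\ge2$. □

The statement simplifies when all facets are affine and each concept is the closure of its interior. A concept is then a union of closed chambers of its facet arrangement, so the facet signs determine membership exactly. For such classes Theorem 1 holds over *all* distributions. When $\varphi\le1$, each concept is exactly the preimage under $F$ of a union of boundedly many boxes.

## 5 Discussion

### 5.1 Label Costs

Mo et al. [1] measured empirically the price ratio at which fine labels stop being worth buying. Theorem 1 describes this ratio in the worst case. Suppose $\varphi=1$ and coarse learning needs $\Omega(1/\epsilon)$ labels, as it does for intervals. Then the break-even ratio has order $1/(\epsilon\log(1/\epsilon))$. If $\varphi\ge2$, it is $O(V)$ for all small $\epsilon$. For halfspaces, even the factor $V$ is unavailable.

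**Proposition 11.** *For halfspaces in $\mathbb R^d$, with $d\ge2$ and $\epsilon\le1/32$, we have $\Lambda^*(\epsilon)=\Theta(d/\epsilon)$ with absolute constants.*

*Proof:* Only the lower bound for $d\ge3$ remains. Let $k=\lfloor d/3\rfloor$ and $m=\lfloor1/(4\epsilon)\rfloor\ge8$. Use $k$ blocks of three coordinates. Lines $\ell^1,\dots,\ell^k$ define the homogeneous halfspace with weights $(-a^t,1,-b^t)$ in block $t$. A point $x$ of block $t$ is the vector with $(u,v,1)$ there and zeros elsewhere. Its score is $e(\ell^t,x)$.

Choose grids $G^1,\dots,G^k$ in this order, each large in terms of its predecessors and of $K,k,m$. As in Proposition 7, replace each point by a nearby positive-measure set on which all the finitely many targets have constant labels.

For $t=k,\dots,1$, color each pair $(\ell,x)\in G^t\times G^t$ by a table. For every choice of the remaining lines in the other blocks, the table lists the labels of $x$ and of all remaining points in those blocks. Apply Theorem 3, and keep only its $m$ lines and $m$ points. Later blocks have already been cut to size $m$. So the number of tables depends only on $K,k,m$ and $G^1,\dots,G^{t-1}$, as required.

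Targets are now indexed by $(i_1,\dots,i_k)\in[m]^k$. Since the off-diagonal tables agree, answers outside block $t$ do not depend on $i_t$. Within block $t$, every set except the $i_t$th has a fixed label $\kappa_t$.

Give each of the $km$ sets equal mass, and choose the target uniformly. Decode a hypothesis by its nearest index in each block. A wrongly decoded block contributes error at least $1/(km)$. So a successful learner decodes at least $3k/4$ blocks correctly.

Let $q_t$ count the purchases in block $t$. Fix the pool, the coins and the other indices, and compare with the run that always answers $\kappa_t$ in block $t$. As in Lemma 8,
$$\Pr[q_t\le m/8\text{ and block }t\text{ is decoded correctly}]\le\frac{m/8+1}{m}\le\frac14.$$
With a budget of $km/64$, at most $k/8$ blocks have $q_t>m/8$. The expected number of correct blocks is then at most $3k/8$. By Markov's inequality, the success probability is at most $1/2$. □

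### 5.2 Bounded Densities

The hard distributions of Section 3 depend on the hierarchy and can be very concentrated. If the hierarchy is itself semialgebraic, a polynomial lower bound already holds for bounded densities.

**Proposition 12.** *Let $\varphi\ge2$ and let $\lambda$ be semialgebraic. There is a constant $B_0$ such that learning under all densities bounded by $B_0$ requires $\Omega(\epsilon^{-1/3})$ purchases.*

*Proof:* Apply Lemma 6, including (c), with $r=2$. Move $x^*$ slightly along $M$ so that $\psi_2\ne0$ and $\psi_1/\psi_2$ has nonzero differential along $M$. Change $s$ linearly so that $\psi_1(x^*)=0<\psi_2(x^*)$. In suitable orthogonal coordinates $x=(y,z)$, the condition $H>0$ locally reads $z>g(s,y)$. Here $\nabla_sg(s^*,y)$ is a positive multiple of $(\psi_1,\psi_2)$.

For a large constant $\omega$, put
$$\Gamma(t,y)=g\big(s^*+(t,-\omega t^2),\,y\big).$$
At $(0,y^*)$ we have $\Gamma_t=0$, $\Gamma_{tt}<0$ and $\nabla_y\Gamma_t\ne0$. So $\Gamma(\cdot,y)$ has a smooth local maximizer $t(y)$, with $t(y^*)=0$ and $\nabla t\ne0$. For $y$ in a small neighborhood $W$ of $y^*$ and $|t|\le\theta$,
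$$\alpha(t-t(y))^2\le\Gamma(t(y),y)-\Gamma(t,y)\le\beta(t-t(y))^2,$$
where $\alpha,\beta,\theta>0$ are constants. We take $\theta$ small relative to $W$.

Let $m=\lfloor\epsilon^{-1/3}\rfloor$, $t_i=i\theta/m$ and $\rho=\rho_0/m$, where $0<\rho_0<\theta/2$ and $(\beta+1)\rho_0^2<\alpha\theta^2/4$. Define
$$X_i=\{(y,z):\ y\in W,\ |t(y)-t_i|\le\rho,\ \Gamma(t_i,y)-\rho^2<z<\Gamma(t_i,y)\}.$$
On $X_i$, for every $j\ne i$,
$$z>\Gamma(t(y),y)-(\beta+1)\rho^2>\Gamma(t(y),y)-\alpha\Big(\frac{\theta}{2m}\Big)^2\ge\Gamma(t_j,y).$$
Thus $X_i$ lies below the $i$th boundary and above all the others. By (c), the targets $p(s^*+(t_i,-\omega t_i^2))$ satisfy the labeling condition of Lemma 8, with $X_0$ a small fixed ball around $x^\circ$.

Since $\nabla t\ne0$, each $X_i$ has volume $\Omega(\rho^3)=\Omega(\epsilon)$. Putting mass $2\epsilon$ on each, and the rest on $X_0$, therefore needs only a bounded density. □

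## 6 Related Work

Dasgupta [8] gave the star obstruction for halfplanes with coarse labels. Hanneke and Yang [9] developed it into the star number. Kane, Lovett, Moran and Zhang [10] extended this theory to a given set of enriched queries through the inference dimension. Lemma 8 is the standard argument from this line of work. These results characterize a *given* oracle, whereas Theorem 1 optimizes over all finite-valued oracles on single instances. Comparisons between two instances do give exponential savings for halfplanes [10]. By Theorem 1, no finite annotation of single instances can replace them.

Hopkins, Kane, Lovett and Moshkovitz [2] obtained logarithmic bounds for boxes by asking for a violated coordinate. Black, Mazumdar, Saha and So [3] recently found the optimal query complexity of partitions into labeled boxes, using inference from bounding boxes. Black et al. [11] treated halfspaces with finitely many directions. Algorithm 1 uses the same binary-search and bounding-box ideas, and does not improve the bounds for those classes. Our additions are the construction of the features and the proof that no other semialgebraic class admits such savings.

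The closest earlier lower bound is that of Ben-Eliezer, Hopkins, Yang and Yu [4]. They showed that derivative signs suffice for univariate polynomial classifiers and fail for bivariate quadratics. They asked whether other natural queries could handle the multivariate case. Theorem 1 rules out every finite family of finite-valued queries about one point. The exponent in Proposition 12 is that of the cap-packing bound for coarse labels on a disk [12]. Xu, Jha, Singh and Wilder [13] study costs of fine and coarse labels in a regression model.

Lemma 4 is a form of the classical smoothing property of the Radon transform [14]. The selection of pairs in Theorem 3 follows the usual greedy proof of Ramsey's theorem. The division between box-like families and those containing point-line geometry has precedents in the trichotomy of Peterzil and Starchenko [15] and in the incidence bounds of Basit et al. [16]. Our proofs do not use those results.

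## 7 Conclusions

For semialgebraic classes, the facet dimension determines the label complexity under the best possible hierarchy. The interval example that motivated active over-labeling is representative of every successful case: after a fixed change of features, all boundaries are axis-parallel and binary search applies. Once a facet has two degrees of freedom, the class imitates halfplanes and every finite hierarchy leaves arbitrarily large stars intact.

Our results concern noise-free labels and do not address running time. Outside the polyhedral case, the upper bounds ignore sets of measure zero, and a classification for singular distributions remains open. It would also be useful to know the optimal exponents under bounded densities, and the least grid size in Theorem 3, which bears on instances of limited numerical precision.
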